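# Patient Learning and Self-Confirming Equilibrium under Model Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the long-run behavior of forward-looking players who learn from partial feedback and fear that their models are misspecified. The setting is a finite game with observable payoffs, played by overlapping generations with Dirichlet-like priors. Players penalize misspecification with a φ-divergence and aggregate models with an exponential smooth-ambiguity criterion. We allow vanishing payoff perturbations and an initial apprenticeship in which a given action is played, and we let lifetimes diverge first. Every outcome of learning is then a Self-Confirming Equilibrium under Model Misspecification (SCEM), and myopic learning yields all of them.

Our main theorem concerns the patient limit, in which expected-utility learners play a Nash equilibrium. If the divergence is a positive multiple of relative entropy, the patient outcomes are exactly the SCEM of the ambiguity-neutral game, however mild the fear of misspecification. Relative entropy is the only finite, superlinear φ-divergence for which this holds in every game. For each of the others we construct a two-player game in which patience eliminates a strict ambiguity-neutral SCEM.

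# 1 Introduction

This work asks which equilibria persist among long-lived players who distrust their models and understand the value of experimenting.

Formenti (2026) defines SCEM by joining the self-confirming equilibrium of Battigalli (1987) and Fudenberg and Levine (1993a) with the preferences of Cerreia-Vioglio et al. (2026). He assumes myopic players and leaves a learning foundation as his first open problem. Any such foundation must face a classical objection. Fudenberg and Levine (1993b) show that patient Bayesian players experiment enough to reach Nash equilibrium, so that non-Nash self-confirming equilibria are a product of impatience. By analogy, one would expect patience to reduce SCEM to Formenti's Robust Nash Equilibrium (R-NE), in which conjectures are correct.

We show that the analogy fails, and we identify what replaces it. Write $\mathrm{LO}(\beta)$ for the set of learning outcomes at discount factor $\beta$, with $\beta=1$ denoting the patient limit. Write $\mathrm{SCEM}_\xi$ for the equilibria at ambiguity parameter $\xi$, with $\xi=\infty$ denoting neutrality. We prove that

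$$\mathrm{LO}(1)\subseteq \mathrm{SCEM}_\infty\subseteq \mathrm{SCEM}_\xi=\mathrm{LO}(0),$$

and that *the first inclusion is an equality in every game if and only if misspecification is penalized by relative entropy*. In that case patience removes the equilibria that owe their existence to ambiguity aversion, and it removes nothing else.

These statements concern finite games with observable payoffs, finite superlinear φ-divergences, and exponential aggregators. The sets $\mathrm{LO}(\beta)$ range over Dirichlet-like priors, vanishing payoff perturbations, and finite apprenticeships. Priors are fixed before patience grows, and lifetimes diverge before it does. Under the same conventions expected-utility players still reach Nash equilibrium, so the conventions do not account for the difference.

The paper is organized as follows:

- Section 1.1 reviews earlier work, and Section 1.2 fixes notation.
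- Section 2 presents the learning model and the results.
- Appendix A contains auxiliary lemmas, and Appendix B the proofs.

## 1.1 Experimentation, from Bayesian to Robust Learners

### Steady-State Learning

Our population model is that of Fudenberg and Levine (1993b), with the geometric lifetimes of Fudenberg and He (2018). The strongest Nash theorem we know is due to Fudenberg and He (2026). It allows patience and lifetimes to grow at any relative rates, for priors comparable to products of Dirichlet distributions. They also show that irregular priors can sustain non-Nash play. Our non-Nash outcomes arise from exact Dirichlet priors. Payoff perturbations go back to Harsanyi (1973), and Esponda and Pouzo (2016) use them in their foundation of Berk–Nash equilibrium.

### Learning under Uncertainty Aversion

The closest contribution is Battigalli et al. (2019). They give a single-agent learning foundation for the smooth self-confirming equilibrium of Battigalli et al. (2015) and argue that ambiguity aversion discourages experimentation. Robust bandit and stopping problems are studied by Kim and Lim (2016), Epstein and Ji (2017), and Pourbabaee (2021). The idea that caution inhibits exploration is therefore known. Our contribution is the exact patient limit in games with arbitrary payoff-revealing feedback, and its dependence on the divergence.

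Our recursion is of the type introduced by Hansen and Sargent (2007). The concern for misspecification is fixed, whereas in Lanzani (2025) it responds to the data.

### Relative Entropy

Two known ideas enter the proofs. The first is the use of relative entropy to a comparison distribution as a potential function, which is standard in prediction under logarithmic loss (Kakade and Ng, 2004). The second is that the mean always minimizes average divergence only for Bregman divergences (Banerjee, Guo and Wang, 2005), and that relative entropy is the only Bregman φ-divergence (Amari, 2009; Jiao et al., 2014). We prove directly the version that we need.

## 1.2 Mathematical Preliminaries and Notation

Let $S$ be finite and $\Delta=\Delta(S)$. Elements of $\Delta$ are *conjectures*. Elements $\mu$ of the weakly compact space $\Delta(\Delta)$ are *beliefs*, and $\bar\mu$ denotes the barycenter. For $E\subseteq S$, the posterior $\mu_E$ has $\mu$-density $q(E)/\bar\mu(E)$. We set $\mu_E=\mu$ if $\bar\mu(E)=0$.

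A prior is *regular* if its Lebesgue density lies between two positive multiples of $\prod_s q(s)^{d_s}$, for some $d_s\ge0$.

Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous and convex, vanish only at $1$, and satisfy $\varphi(t)/t\to\infty$. Throughout, a *divergence* is a function

$$c(p,q)=\sum_{s:\,q(s)>0}q(s)\,\varphi\!\left(\frac{p(s)}{q(s)}\right)\ \text{ if }p\ll q,\qquad c(p,q)=\infty\ \text{ otherwise},$$

as in Maccheroni, Marinacci and Rustichini (2006). It is jointly convex and lower semicontinuous. By Ben-Tal and Teboulle (2007, Theorem 4.2), for $g\in\mathbb R^S$,

$$\rho(g,q):=\min_{p\in\Delta}\{p\cdot g+c(p,q)\}=\max_{\eta\in\mathbb R}\Big\{\eta-\sum_s q(s)\varphi^*(\eta-g(s))\Big\},\tag{1.1}$$

where $\varphi^*$ is the convex conjugate, which is finite. Since $\varphi^*(y)-y$ is convex and minimal at $0$, one may restrict $\eta$ to $[\min g,\max g]$. Thus $\rho$ is continuous, and it is convex in $q$. If $g$ is constant on the cells of a partition, then $\rho(g,\cdot)$ is a Lipschitz function of the probabilities of those cells. For $c=\lambda\mathrm{KL}$ with $0<\lambda<\infty$, we have $\rho(g,q)=-\lambda\log(q\cdot e^{-g/\lambda})$.

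For $\xi\in(0,\infty]$ define

$$R(g,\mu)=-\xi\log\int e^{-\rho(g,q)/\xi}\,\mu(dq),$$

read as $\int\rho(g,q)\,\mu(dq)$ when $\xi=\infty$. The functional $R$ is continuous in $(g,\mu)$ and nondecreasing in $g$ and $\xi$. It satisfies $R(0,\mu)=0$ and $R(g+r,\mu)=R(g,\mu)+r$ for constants $r$. It does not depend on $g(s)$ when $\bar\mu(s)=0$.

A probability is *log-concave* if it has a log-concave density on the affine hull of its support; point masses are included. This class is closed under affine images and weak limits (Borell, 1974). Every positive log-concave random variable $Y$ satisfies

$$\mathbb E Y^{\kappa+1}\,\mathbb E Y^{\kappa-1}\le(1+1/\kappa)(\mathbb E Y^\kappa)^2,\qquad\kappa\ge1$$

(Bobkov and Madiman, 2011, Corollary 3.2, after Borell).

Suppose that $\mu(dq)\propto q(E)^\kappa\pi(dq)$, where $\pi$ is a log-concave belief and $\kappa\ge1$. Put $X=q(E)$ and $m=\bar\mu(E)$. The inequality says that $\mathbb E_\mu[m/X]\le1+1/\kappa$. Jensen's inequality and the identity $\mathbb E_\mu[(X-m)^2/(mX)]=\mathbb E_\mu[m/X]-1$ then give

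$$\int\log q(E)\,d\mu\ge\log\bar\mu(E)-\frac1\kappa,\qquad \operatorname{Var}_\mu q(E)\le\frac1\kappa.\tag{1.2}$$

# 2 Learning under Model Misspecification

## 2.1 Games with Feedback and Model Misspecification

Fix a finite game $(I,(A_i,u_i)_{i\in I})$ with feedback functions $f_i$. Each role has a divergence $c_i$ and an ambiguity parameter $\xi_i$. When discussing one role we omit its index, and write $S=A_{-i}$ and $u_a=u_i(a,\cdot)$.

Feedback after action $a$ reveals the cell $E_a(s)$ of a partition $\mathcal F_a$ of $S$ that contains the opponents' profile $s$. Payoffs are *observable*: $u_a$ is constant on each cell of $\mathcal F_a$. The conjectures consistent with $\nu\in\Delta$ under $a$ form the set

$$\mathcal O(a,\nu)=\{q\in\Delta: q(E)=\nu(E)\text{ for all }E\in\mathcal F_a\}.$$

Put $w(a,q)=\rho(u_a,q)$ and $V(a,\mu)=R(u_a,\mu)$. By (1.1), $w(a,\cdot)$ is constant on $\mathcal O(a,\nu)$. For a mixed profile $\alpha$, let $\alpha_{-i}=\bigotimes_{j\ne i}\alpha_j$.

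**Definition 2.1.** A profile $\alpha$ belongs to $\mathrm{SCEM}_\xi$ if, for every $i$ and $a\in\operatorname{supp}\alpha_i$, there is a belief $\mu$ satisfying:

1. (Rationality) $a$ maximizes $V(\cdot,\mu)$.
2. (Confirmed Conjectures) $\operatorname{supp}\mu\subseteq\mathcal O(a,\alpha_{-i})$.

This is Formenti's definition for his Bayesian criterion with an exponential aggregator, where $\operatorname{supp}\mu$ is the set of structured conjectures. As in Battigalli et al. (2015), we count the weights $\mu$ as part of the equilibrium. We write $\mathrm{SCEM}_\infty$ when every $\xi_i=\infty$.

**Lemma 2.2.** *A profile $\alpha$ belongs to $\mathrm{SCEM}_\infty$ if and only if each $a\in\operatorname{supp}\alpha_i$ maximizes $w(\cdot,q)$ for some $q\in\mathcal O(a,\alpha_{-i})$. Hence $\mathrm{SCEM}_\infty\subseteq\mathrm{SCEM}_\xi$. Equality holds if $c_i=\lambda_i\mathrm{KL}$ and $\xi_i\ge\lambda_i$ for all $i$.*

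*Proof.* See Appendix B.

An R-NE is the special case $q=\alpha_{-i}$. We call an element of $\mathrm{SCEM}_\infty$ *strict* if the conjectures can be chosen to make each supported action the only maximizer.

**Example 2.3.** Let $c=\lambda\mathrm{KL}$ and $\xi<\lambda$, and put $v(t)=-t\log\frac{1+e^{-1/t}}2$, which is strictly increasing. A player can bet on either of the opponent's two actions, winning $1$ or $0$. She can also stay out, observe nothing, and receive a payoff in $(v(\xi),v(\lambda))$. Equal weights on the two degenerate conjectures make each bet worth $v(\xi)$, and so justify staying out. Under any single conjecture, some bet is worth at least $v(\lambda)$. The inclusion in Lemma 2.2 can therefore be strict.

## 2.2 Steady States of Learning

**Definition 2.4.** A *population* divides each role into finitely many types. A type has a population share, a regular prior, an initial action, and tastes $e\in\mathbb R^{A_i}$, so that its payoff is $u_a+e(a)$. In an *$\varepsilon$-population*, all types satisfy $\|e\|_\infty\le\varepsilon$.

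When a type is fixed, its tastes are included in $u_a$, $w$ and $V$.

An agent updates by Bayes' rule. In each round she applies the static criterion to her current payoff plus her discounted continuation value. For $\beta\in[0,1)$, her value function solves

$$W_\beta=\max_a\mathcal T_aW_\beta,\qquad (\mathcal T_aF)(\mu)=R\big(u_a+\beta F(\mu_{E_a(\cdot)}),\,\mu\big).\tag{2.1}$$

An action that attains the maximum is *$\beta$-optimal at $\mu$*. For $\beta=0$ this is Rationality in Definition 2.1.

A *history* is a finite sequence of own actions and observed cells. An agent spends her first $n\ge0$ rounds as an *apprentice*: she plays her initial action and learns from its feedback. This models entry into an established practice. An *optimal policy* for $(\beta,n)$ then uses only actions that are $\beta$-optimal at the current posterior.

Agents are matched at random, survive each round with probability $\gamma<1$, and are replaced by newborns of the same type. The factor $\beta$ includes survival risk. A profile $\alpha$ is a *steady state* if there are optimal policies for which

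$$\alpha_i(a)=\sum_{\tau}\operatorname{share}(\tau)\,(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\tau,\alpha_{-i}}(a_t=a)\tag{2.2}$$

for all $i$ and $a$. Here $\tau$ ranges over the types of role $i$, and opponents' profiles are drawn independently from $\alpha_{-i}$.

**Lemma 2.5.** *Equation (2.1) has a unique bounded solution. This solution and every $\mathcal T_aW_\beta$ are continuous. Steady states exist for all $(\beta,n,\gamma)$.*

*Proof.* See Appendix B.

**Definition 2.6.** Fix a population. A *long-run outcome* for $(\beta,n)$ is a limit of steady states along a sequence $\gamma\to1$. For $\beta\in[0,1]$, a *$\beta$-outcome* is a limit of long-run outcomes for parameters $(\beta_k,n_k)$ with $\beta_k<1$ and $\beta_k\to\beta$.

A profile belongs to $\mathrm{LO}(\beta)$ if, for every $\varepsilon>0$, it is within $\varepsilon$ of a $\beta$-outcome of some $\varepsilon$-population.

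By Lemma 2.5 and compactness, each $\mathrm{LO}(\beta)$ is nonempty. Apprentices have mass zero in a long-run outcome. The population is held fixed as $\beta_k\to1$, so priors cannot be made more stubborn to offset growing patience.

## 2.3 A Learning Foundation for SCEM

Our first theorem answers Formenti's question for the games and preferences of Section 2.1.

**Theorem 2.7.** *For all divergences and ambiguity parameters, and every $\beta\in[0,1)$,*

$$\mathrm{SCEM}_\infty\subseteq\mathrm{LO}(\beta)\subseteq\mathrm{SCEM}_\xi=\mathrm{LO}(0).$$

*Proof.* See Appendix B.

## 2.4 Patience and Relative Entropy

We now state the main result.

**Theorem 2.8.** *Consider finite games with observable payoffs, and arbitrary $\xi_i\in(0,\infty]$.*

*(i) For all divergences, $\mathrm{LO}(1)\subseteq\mathrm{SCEM}_\infty$.*

*(ii) If $c_i=\lambda_i\mathrm{KL}$ with $0<\lambda_i<\infty$ for every $i$, then*
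$$\mathrm{LO}(1)=\mathrm{SCEM}_\infty.$$
*Dirichlet priors suffice, and strict equilibria require no tastes.*

*(iii) If the divergence $c_1$ is not a multiple of relative entropy, then some two-player game has a strict pure element of $\mathrm{SCEM}_\infty$ outside $\mathrm{LO}(1)$.*

*Proof.* See Appendix B.

Part (i) holds because a patient agent can resolve ambiguity at a bounded total cost. Part (ii) rests on the next estimate, which bounds the sacrifice she will make for information, uniformly in her patience.

**Proposition 2.9.** *Let $c=\lambda\mathrm{KL}$. Fix $a$ and $\nu$, and let $S^+$ be the union of the cells of $\mathcal F_a$ with positive $\nu$-probability. Let $\mu^*$ have density proportional to $\prod_{s\in S^+}q(s)^{d_s}$ on the polytope $\mathcal O(a,\nu)$, where all $d_s\ge\kappa\ge1$. Suppose that*

$$w(b,\bar\mu^*)+\frac{2\lambda}{\kappa}<w(a,\nu)\qquad\text{for all }b\ne a.$$

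*Then $a$ is the only $\beta$-optimal action at $\mu^*$, for every $\beta<1$ and every $\xi$.*

*Proof.* See Appendix B.

The support of $\mu^*$ contains every conjecture consistent with the feedback, including the truth. The agent nevertheless declines to experiment, because she fears that her experiments will keep confirming her pessimism.

To understand part (iii), suppose that she alternates among several experiments. Each has its own worst-case distribution, and along the feared scenario her posterior moves toward their average. Under relative entropy, that average is also the conjecture that minimizes their average penalty, so the feared scenario can sustain itself. Under any other divergence the two can differ. The feared data then pull her beliefs away from the conjecture that made experimenting unattractive.

Lemma 2.2 and Theorems 2.7 and 2.8 also show when the assumption of myopia is harmless.

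**Corollary 2.10.** *If $c_i=\lambda_i\mathrm{KL}$ and $\xi_i\ge\lambda_i$ for every $i$, then $\mathrm{LO}(\beta)=\mathrm{SCEM}_\xi$ for all $\beta\in[0,1]$.*

## 2.5 Nash Equilibrium and the Role of the Apprenticeship

We first check that our conventions preserve the conclusion of Fudenberg and Levine.

**Proposition 2.11.** *If $R(g,\mu)$ is replaced by the expected utility $\bar\mu\cdot g$, then every element of $\mathrm{LO}(1)$ is a Nash equilibrium.*

*Proof.* See Appendix B.

With misspecification aversion, that conclusion fails even without tastes or apprentices.

**Example 2.12.** Player 2 receives $1$ from $H$ and $0$ from $L$. Player 1 can stay Out, which pays $0$ and reveals nothing. She can also go In, which pays $1$ against $H$ and $-1$ against $L$. The only Nash equilibrium, and the only R-NE, is $(\mathrm{In},H)$.

Let $\varphi$ have polynomial growth, as it does for relative entropy and $\chi^2$. Write $x=q(L)$, and let $\mu^N$ have density $(N+1)x^N$. Since $c(\delta_L,q)=x\varphi(1/x)+(1-x)\varphi(0)$, there is $N_0$ such that $\int c(\delta_L,q)\,d\mu^N\le\frac12$ for $N\ge N_0$. Taking $p=\delta_L$ in (1.1) gives

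$$\mathcal T_{\rm In}W_\beta(\mu^N)\le-\tfrac12+\beta W_\beta(\mu^{N+1}).$$

Hence $M=\sup_{N\ge N_0}W_\beta(\mu^N)$ satisfies $M\le\beta M$, so $M\le0$. Out guarantees $W_\beta\ge0$, so In is not optimal at $\mu^{N_0}$. With this Beta prior and $n=0$, the only steady state is $(\mathrm{Out},H)$, for every $\beta$ and $\gamma$.

The apprenticeship cannot, however, be dropped from the exact characterization.

**Example 2.13.** Let $c=\mathrm{KL}$ and $\xi=1$. Player 2 receives $1$ from $H$ and $0$ otherwise. Player 1 observes only her own payoff:

| | $D$ | $L$ | $H$ |
|---|---|---|---|
| $a$ | $-1$ | $2$ | $2$ |
| $b$ | $0$ | $1$ | $3$ |

The profile $(a,H)$ is a strict element of $\mathrm{SCEM}_\infty$, supported by the conjecture $\delta_L$. Yet if all $n_k=0$, the only $1$-outcome of any $\frac14$-population is $(b,H)$. Young patient agents fear $D$, play $b$ as a precaution, and thereby discover $H$. Appendix B gives the proof.

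## 2.6 Conclusions

Within the model of Section 2.2, SCEM has an exact learning foundation. Its ambiguity-neutral version describes the patient limit in every game precisely when the divergence is relative entropy.

Three questions remain open. We do not compute $\mathrm{LO}(1)$ for the other divergences. We do not characterize the patient outcomes without apprenticeship, which can be fewer by Example 2.13. Finally, our characterization lets lifetimes diverge before patience, and does not cover joint limits.

# Bibliography

Amari, S. (2009). α-divergence is unique, belonging to both f-divergence and Bregman divergence classes. *IEEE Transactions on Information Theory* 55.

Banerjee, A., X. Guo and H. Wang (2005). On the optimality of conditional expectation as a Bregman predictor. *IEEE Transactions on Information Theory* 51.

Battigalli, P. (1987). *Comportamento razionale ed equilibrio nei giochi e nelle situazioni sociali*. Thesis, Università Bocconi.

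Battigalli, P., S. Cerreia-Vioglio, F. Maccheroni and M. Marinacci (2015). Self-confirming equilibrium and model uncertainty. *American Economic Review* 105.

Battigalli, P., A. Francetich, G. Lanzani and M. Marinacci (2019). Learning and self-confirming long-run biases. *Journal of Economic Theory* 183.

Ben-Tal, A. and M. Teboulle (2007). An old-new concept of convex risk measures: the optimized certainty equivalent. *Mathematical Finance* 17.

Bobkov, S. and M. Madiman (2011). Concentration of the information in data with log-concave distributions. *Annals of Probability* 39.

Borell, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik* 12.

Cerreia-Vioglio, S., L. P. Hansen, F. Maccheroni and M. Marinacci (2026). Making decisions under model misspecification. arXiv:2008.01071.

Epstein, L. and S. Ji (2017). Optimal learning under robustness and time-consistency. arXiv:1708.01890.

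Esponda, I. and D. Pouzo (2016). Berk–Nash equilibrium. *Econometrica* 84.

Formenti, R. (2026). Self-confirming equilibrium under model misspecification. arXiv:2610.35692.

Fudenberg, D. and K. He (2018). Learning and type compatibility in signaling games. *Econometrica* 86.

Fudenberg, D. and K. He (2026). Patient learning in endogenous environments. arXiv:2611.37896.

Fudenberg, D. and D. K. Levine (1993a). Self-confirming equilibrium. *Econometrica* 61.

Fudenberg, D. and D. K. Levine (1993b). Steady state learning and Nash equilibrium. *Econometrica* 61.

Hansen, L. P. and T. J. Sargent (2007). Recursive robust estimation and control without commitment. *Journal of Economic Theory* 136.

Harsanyi, J. (1973). Games with randomly disturbed payoffs. *International Journal of Game Theory* 2.

Jiao, J., T. Courtade, A. No, K. Venkat and T. Weissman (2014). Information measures: the curious case of the binary alphabet. *IEEE Transactions on Information Theory* 60.

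Kakade, S. and A. Ng (2004). Online bounds for Bayesian algorithms. *Advances in Neural Information Processing Systems* 17.

Kim, M. J. and A. E. B. Lim (2016). Robust multiarmed bandit problems. *Management Science* 62.

Lanzani, G. (2025). Dynamic concern for misspecification. *Econometrica* 93.

Maccheroni, F., M. Marinacci and A. Rustichini (2006). Ambiguity aversion, robustness, and the variational representation of preferences. *Econometrica* 74.

Pourbabaee, F. (2021). Robust experimentation in the continuous time bandit problem. arXiv:2104.00102.

# Appendix A

This appendix proves four auxiliary lemmas. The first allows different actions to be sampled at arbitrarily different rates.

**Lemma A.1.** *Fix a regular prior, $\nu\in\Delta$, and histories $h^k$ whose posteriors $\mu^k$ converge to $\mu$. Call an action recurrent if its number of occurrences in $h^k$ diverges and the empirical frequencies of its cells converge to their $\nu$-probabilities. Suppose that every other action occurs a bounded number of times. Then $\nu\in\operatorname{supp}\mu$, and $\operatorname{supp}\mu\subseteq\mathcal O(b,\nu)$ for every recurrent $b$.*

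*Proof.* Take $q^0\in\operatorname{supp}\mu$ and $\eta\in(0,1)$, and put $v=(1-\eta)(\nu-q^0)$. On a small relatively open ball $U\subseteq\Delta$ around $q^0$, we have $q+v\ge(\eta/2)q$ coordinatewise. In particular, $U+v\subseteq\Delta$.

Let $n_b^k$ and $x_b^k$ be the count and the empirical frequencies of $b$. For almost every $q\in U$, the ratio of the posterior densities at $q+v$ and $q$ is at least

$$C\prod_{b\text{ recurrent}}\exp\Big(n_b^k\sum_{E\in\mathcal F_b}x_b^k(E)\log\frac{(q+v)(E)}{q(E)}\Big).$$

The constant $C>0$ accounts for the prior and the other actions, and does not depend on $k$.

If $q^0\in\mathcal O(b,\nu)$, the sum for $b$ is zero. Otherwise, note that every logarithm is at least $\log(\eta/2)$. By concavity of the logarithm, the lower limit of the sum as $k\to\infty$ and $q\to q^0$ is therefore at least

$$(1-\eta)\sum_{E\in\mathcal F_b}\nu(E)\log\frac{\nu(E)}{q^0(E)}\in(0,\infty].$$

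If this second case occurred for some recurrent $b$, then for small $U$ we would have $\mu^k(U+v)/\mu^k(U)\to\infty$. This is impossible, since $\liminf\mu^k(U)\ge\mu(U)>0$. Hence $q^0\in\mathcal O(b,\nu)$ for every recurrent $b$.

It follows that $\mu(\overline U+v)\ge C\mu(U)>0$ for all small $U$. Thus $q^0+v\in\operatorname{supp}\mu$, and letting $\eta\to0$ gives $\nu\in\operatorname{supp}\mu$. ∎

**Lemma A.2.** *Let $\alpha$ be a $\beta$-outcome of a population, with $\beta\in[0,1]$ and parameters $(\beta_k,n_k)$. Let $\alpha_i(a)>0$ and $\nu=\alpha_{-i}$. Along a subsequence, and for one type of role $i$, there are conjectures $\nu^k\to\nu$, beliefs $\mu^k\to\mu$, and histories $h^k$ with the following properties.*

*(a) Each $\mu^k$ is a limit of posteriors of the type and is supported in $\mathcal O(a,\nu^k)$. Moreover, $(1-\beta_k)W_{\beta_k}(\mu^k)=w(a,\nu^k)$.*

*(b) The action $a$ maximizes $V(\cdot,\mu)$, and $\nu\in\operatorname{supp}\mu\subseteq\mathcal O(a,\nu)$.*

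*(c) The history $h^k$ can arise under an optimal policy for $(\beta_k,n_k)$, and $a$ is $\beta_k$-optimal at its posterior. If the number of occurrences of $b$ in $h^k$ is unbounded, then $\operatorname{supp}\mu\subseteq\mathcal O(b,\nu)$.*

*Proof.* Write $\alpha=\lim_k\alpha^k$ and $\alpha^k=\lim_j\alpha^{k,j}$, where $\alpha^{k,j}$ is a steady state and $\gamma_{k,j}\to1$ as $j\to\infty$. Put $\nu^k=\alpha^k_{-i}$ and $\delta=\alpha_i(a)/3$. After passing to subsequences, one type plays $a$ with frequency at least $2\delta$ in all these steady states.

*Step 1: Typical histories.* Generate an agent's observations from one i.i.d. sequence of cells for each action. Call these sequences *typical* if, for all $\ell\ge\ell_0$, the frequencies in the first $\ell$ terms of each are within $\ell^{-1/4}$ of the true probabilities. By Hoeffding's inequality, we can choose $\ell_0$ independently of $k,j$ so that they are typical with probability at least $1-\delta$.

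The apprenticeship and the first $m$ plays of $a$ contribute at most $(n_k+m)(1-\gamma_{k,j})$ to the frequency of $a$. So, for large $j$, an optimal policy generates from typical sequences a history $h^{k,j}$ after which $a$ is $\beta_k$-optimal. These histories can be chosen so that the count of $a$ diverges with $j$.

*Step 2: Limits.* Pass to a subsequence in $j$ along which the posteriors converge, say to $\mu^k$, and every count is bounded or diverges. Lemma A.1 gives $\operatorname{supp}\mu^k\subseteq\mathcal O(a,\nu^k)$. By Lemma 2.5, $a$ is $\beta_k$-optimal at $\mu^k$.

Choose $j(k)$ so that $\alpha^{k,j(k)}$ is within $1/k$ of $\alpha^k$, and the posterior after $h^k:=h^{k,j(k)}$ is within $1/k$ of $\mu^k$ in a metric for the weak topology. Pass to a subsequence in $k$ along which $\mu^k\to\mu$ and every count in $h^k$ is bounded or diverges. Then $\operatorname{supp}\mu\subseteq\mathcal O(a,\nu)$. A second application of Lemma A.1 gives (c) and $\nu\in\operatorname{supp}\mu$.

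*Step 3: Values.* At any belief $\mu'$ supported in $\mathcal O(a,\nu^k)$, playing $a$ leaves the belief unchanged. Hence

$$W_{\beta_k}(\mu')\ge\frac{w(a,\nu^k)}{1-\beta_k},$$

with equality at $\mu^k$. This proves (a). The inequality applies to all posteriors of $\mu^k$, so for every $b$,

$$\frac{w(a,\nu^k)}{1-\beta_k}\ge\mathcal T_bW_{\beta_k}(\mu^k)\ge V(b,\mu^k)+\frac{\beta_k\,w(a,\nu^k)}{1-\beta_k}.$$

Thus $V(b,\mu^k)\le w(a,\nu^k)=V(a,\mu^k)$. Continuity gives (b). ∎

Given $a$, describe a conjecture by $x=(q(E))_{E\in\mathcal F_a}$ and $z=(q(\cdot\mid E))_{E\in\mathcal F_a}$. Call a regular prior *$a$-separable* if $x$ and $z$ are independent and $x$ has a Dirichlet law. Its *$\nu$-section* is the law of $\sum_E\nu(E)z_E$.

Every regular Dirichlet prior is $a$-separable. So is the uniform prior reweighted by a positive continuous function of $z\in\prod_E\Delta(E)$. Consequently, $\nu$-sections are dense among the beliefs supported in $\mathcal O(a,\nu)$.

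**Lemma A.3.** *Fix $\alpha$ and $\beta<1$. For each $i$ and $a\in\operatorname{supp}\alpha_i$, let the population have one type with share $\alpha_i(a)$, initial action $a$, and an $a$-separable prior. Suppose that $a$ is this type's only $\beta$-optimal action at the $\alpha_{-i}$-section. Then, for every $\eta>0$, there is $n$ such that for every $\gamma$ some steady state is within $\eta$ of $\alpha$.*

*Proof.* Playing $a$ updates the Dirichlet law of $x$ and leaves the law of $z$ unchanged. By Lemma 2.5, there are therefore $\delta>0$ and $\ell_0$ with the following property. After $\ell\ge\ell_0$ rounds of playing only $a$, with cell frequencies within $2\delta$ of those of $\alpha_{-i}$, the only optimal action is $a$.

Shrink $\eta$ so that $\|\alpha'-\alpha\|_\infty\le\eta$ changes each cell probability by at most $\delta$. By Hoeffding's inequality, we can choose $n\ge\ell_0$ so that, against any such $\alpha'$, each type plays her initial action for life with probability at least $1-\eta$.

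For fixed optimal policies, the right side of (2.2) then maps the compact convex set of these $\alpha'$ continuously into itself. Brouwer's theorem applies. ∎

**Lemma A.4.** *Fix a type, $K\ge1$ and $\varepsilon>0$. There is $C<\infty$ with the following property. Suppose that $K^{-1}\pi\le\mu\le K\pi$ for a log-concave belief $\pi$, and that $Q\subseteq\Delta$ is closed, convex and contains $\operatorname{supp}\mu$. Then, for $\beta\in[\frac12,1)$,*

$$W_\beta(\mu)\ge\frac{\underline w-\varepsilon}{1-\beta}-C,\qquad\text{where }\underline w=\min_{q\in Q}\max_bw(b,q).$$

*Proof.* Consider histories $h$ with positive predictive probability under $\mu$. Let $\mu_h$ and $\pi_h$ be the posteriors, and let $n_E(h)$ count the observations of the cell $E$. Fix an integer $N$, and call $E$ *familiar* if $n_E(h)\ge N$. Since $\mu_h\le K^2\pi_h$, inequality (1.2) gives

$$\operatorname{Var}_{\mu_h}q(E)\le K^2/N\qquad\text{for every familiar }E.$$

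Let $b$ maximize $w(\cdot,\bar\mu_h)$. Let $g$ equal $u_b$ on the familiar cells of $\mathcal F_b$, and $\max_su_b(s)$ elsewhere. Then $\rho(g,\cdot)$ is a Lipschitz function of the probabilities of the familiar cells alone. Only finitely many such $g$ exist. We can thus choose $N$, depending only on the type, $K$ and $\varepsilon$, so that

$$R(g,\mu_h)\ge\rho(g,\bar\mu_h)-\varepsilon\ge w(b,\bar\mu_h)-\varepsilon\ge\underline w-\varepsilon.$$

Put $B=2\max_{b'}(\max u_{b'}-\min u_{b'})$ and

$$F(h)=\frac{\underline w-\varepsilon}{1-\beta}-B\sum_{E\subseteq S}(N-n_E(h))^+.$$

Observing an unfamiliar cell raises $F$ by $B$. So, if $h_s$ extends $h$ by $(b,E_b(s))$, then $u_b(s)+\beta F(h_s)\ge g(s)+\beta F(h)$.

Let $d=\sup_h\{F(h)-W_\beta(\mu_h)\}$, which is finite. By (2.1),

$$W_\beta(\mu_h)\ge\underline w-\varepsilon+\beta F(h)-\beta d\ge F(h)-\beta d.$$

Hence $d\le\beta d$, so $d\le0$. The empty history gives the claim with $C=2^{|S|}BN$. ∎

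# Appendix B

The proofs follow the order of the text, except that Proposition 2.9 precedes the theorem that uses it.

**Proof of Lemma 2.2.** Let $\mu$ support $a$ in Definition 2.1. Then $\bar\mu\in\mathcal O(a,\alpha_{-i})$. If $\xi=\infty$, convexity of $w(b,\cdot)$ gives

$$w(b,\bar\mu)\le V(b,\mu)\le V(a,\mu)=w(a,\bar\mu).$$

If $c=\lambda\mathrm{KL}$, the first inequality is an equality at $\xi=\lambda$, and so it holds for all $\xi\ge\lambda$. Conversely, $V(\cdot,\delta_q)=w(\cdot,q)$ for every $\xi$. ∎

**Proof of Lemma 2.5.** The operator $\max_a\mathcal T_a$ is a monotone $\beta$-contraction on bounded functions. Let $F$ be continuous and $\mu^k\to\mu$. Then $F(\mu^k_E)\to F(\mu_E)$ whenever $\bar\mu(E)>0$. The remaining coordinates are bounded, and $R(\cdot,\mu)$ ignores them. By continuity of $R$, each $\mathcal T_a$ thus preserves continuity, which proves the first two claims.

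Optimal policies do not depend on $\alpha$. For fixed policies, the right side of (2.2) is a uniformly convergent series of polynomials in $\alpha$. Brouwer's theorem gives a steady state. ∎

**Proof of Theorem 2.7.** By Lemma A.2(b), a $\beta$-outcome of an $\varepsilon$-population satisfies Definition 2.1, with Rationality holding up to $2\varepsilon$. Compactness and continuity give $\mathrm{LO}(\beta)\subseteq\mathrm{SCEM}_\xi$.

Let $\alpha\in\mathrm{SCEM}_\infty$, and let $q$ support $a\in\operatorname{supp}\alpha_i$ as in Lemma 2.2. Give the corresponding type the tastes $e=\varepsilon\mathbf 1_{\{a\}}$. The belief $\delta_q$ is never revised, so $a$ is the only $\beta$-optimal action there. The same holds at nearby beliefs, and hence at the $\alpha_{-i}$-section of some $a$-separable prior. By Lemma A.3, $\alpha$ is a $\beta$-outcome of an $\varepsilon$-population.

For $\beta=0$, the same argument applies to $\alpha\in\mathrm{SCEM}_\xi$, with the supporting belief in place of $\delta_q$. ∎

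**Proof of Proposition 2.9.** Subtract a constant from all payoffs so that $w(a,\nu)=0$, and put $q^*=\bar\mu^*$. Let $\mathcal B$ consist of $\mu^*$ and its posteriors after finitely many cells that meet $S^+$. Other cells have probability zero and can be ignored.

*Step 1: A reverse Jensen inequality.* For $\mu\in\mathcal B$ and $s\in S^+$, the belief $\mu$ is proportional to $q(s)^\kappa$ times a log-concave belief. Let $z\in\mathbb R^S_+$ be nonzero on $S^+$, and put $r(s)=z(s)\bar\mu(s)/(z\cdot\bar\mu)$. By concavity,

$$\log\frac{z\cdot q}{z\cdot\bar\mu}\ge\sum_{s\in S^+}r(s)\log\frac{q(s)}{\bar\mu(s)}.$$

Integrating and using (1.2), we obtain

$$\int\log(z\cdot q)\,d\mu\ge\log(z\cdot\bar\mu)-\frac1\kappa.\tag{B.1}$$

With $z=e^{-g/\lambda}$, this yields for every $g$ and $\xi$

$$R(g,\mu)\le\int\rho(g,q)\,d\mu\le\rho(g,\bar\mu)+\frac\lambda\kappa.\tag{B.2}$$

*Step 2: A potential.* Define $\Phi(\mu)=\lambda\,\mathrm{KL}(\mu^*\|\mu)\ge0$. Bayes' rule and (B.1), applied to $\mu^*$, give

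$$\Phi(\mu_E)-\Phi(\mu)=\lambda\log\bar\mu(E)-\lambda\int\log q(E)\,d\mu^*\le\lambda\log\frac{\bar\mu(E)}{q^*(E)}+\frac\lambda\kappa.$$

In particular, $\Phi$ is finite on $\mathcal B$. Combining this with (B.2), for $b\ne a$ we get

$$\begin{aligned}R\big(u_b+\Phi(\mu_{E_b(\cdot)}),\mu\big)&\le\Phi(\mu)+\frac{2\lambda}\kappa-\lambda\log\sum_{E\in\mathcal F_b:\ E\cap S^+\neq\emptyset}\bar\mu(E)\,e^{-u_b(E)/\lambda}\,\frac{q^*(E)}{\bar\mu(E)}\\&=\Phi(\mu)+\frac{2\lambda}\kappa+w(b,q^*)<\Phi(\mu).\end{aligned}\tag{B.3}$$

For $b=a$ the belief does not move, and the left side equals $\Phi(\mu)$.

*Step 3: Comparison.* If $F\le\Phi$ on $\mathcal B$, then $\beta F\le\Phi$, and Step 2 gives $\max_b\mathcal T_bF\le\Phi$ on $\mathcal B$. Iterating from $F=0$ yields $W_\beta\le\Phi$ on $\mathcal B$.

Since $\Phi(\mu^*)=0$, inequality (B.3) gives $\mathcal T_bW_\beta(\mu^*)<0$ for $b\ne a$. On the other hand, $W_\beta(\mu^*)\ge\mathcal T_aW_\beta(\mu^*)=\beta W_\beta(\mu^*)$, so $W_\beta(\mu^*)\ge0$. Thus only $a$ is optimal. ∎

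**Proof of Theorem 2.8(i).** Let $\alpha$ be a $1$-outcome, let $\alpha_i(a)>0$, and apply Lemma A.2. Every posterior of a regular Dirichlet prior is log-concave, because each likelihood $q(E)$ is linear in $q$. Hence there is one $K$ such that every posterior of the type lies between $K^{-1}$ and $K$ times a log-concave belief. This property passes to weak limits, and so to each $\mu^k$.

Lemmas A.2(a) and A.4 give, for every $\varepsilon>0$ and all large $k$,

$$w(a,\nu^k)\ge\min_{q\in\mathcal O(a,\nu^k)}\max_bw(b,q)-\varepsilon-(1-\beta_k)C.$$

Any limit point $q$ of the minimizers belongs to $\mathcal O(a,\nu)$ and satisfies $\max_bw(b,q)\le w(a,\nu)=w(a,q)$. Let the tastes tend to zero, take limit points again, and apply Lemma 2.2. ∎

**Proof of Theorem 2.8(ii).** Let $\alpha\in\mathrm{SCEM}_\infty$ and $\varepsilon>0$. Fix $a\in\operatorname{supp}\alpha_i$, put $\nu=\alpha_{-i}$, and give the corresponding type the tastes $\varepsilon\mathbf 1_{\{a\}}$. If $\alpha$ is strict, use zero tastes.

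In either case, $a$ is the only maximizer of $w(\cdot,q^*)$ for some $q^*\in\mathcal O(a,\nu)$. By continuity we may take $q^*(s)>0$ for all $s\in S^+$.

Use the Dirichlet prior with parameters $Nq^*(s)$ on $S^+$ and $1$ elsewhere. Its $\nu$-section has barycenter $q^*$ and density proportional to $\prod_{s\in S^+}q(s)^{Nq^*(s)-1}$. For large $N$ the prior is regular and Proposition 2.9 applies.

The resulting population satisfies the hypothesis of Lemma A.3 for all $\beta<1$ at once. Given $\beta_k\to1$, choose $n_k$ so that a long-run outcome lies within $1/k$ of $\alpha$. Then $\alpha$ is a $1$-outcome of this population. Part (i) gives the reverse inclusion. ∎

**Proof of Theorem 2.8(iii).** Let $\varphi$ generate $c=c_1$. For $p=(p_1,\dots,p_m)\in\Delta^m$ and $x\in\Delta$, write

$$\bar p=\frac1m\sum_jp_j,\qquad F(p,x)=\frac1m\sum_jc(p_j,x).$$

*Step 1: For some $S$, $m$, $p^0$ and $x^0$, we have $F(p^0,x^0)<F(p^0,\bar p^0)$.*

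The function $\chi(t)=t\varphi'_+(t)-\varphi(t)$ is nondecreasing and right-continuous on $(0,\infty)$. Suppose that $\chi(t)=\lambda t+b$. Integrating $(\varphi(t)/t)'=\chi(t)/t^2$ gives $\varphi(t)=\lambda t\log t+b(t-1)$, and so $c=\lambda\mathrm{KL}$. Hence $\chi$ is not affine.

A monotone solution of Jensen's equation is affine. There are therefore $t_1,t_2>0$, with midpoint $t_0$, such that $\chi(t_1)+\chi(t_2)\ne2\chi(t_0)$. The function $\varphi$ is differentiable outside a countable set. After shifting the three points slightly to the right, we may assume that it is differentiable at each.

Choose $m\ge4$ with $m>t_1+t_2$, and positive points of differentiability $t_3,\dots,t_m$ with $t_1+\dots+t_m=m$. Consider the two vectors

$$t^1=(t_1,t_2,t_3,\dots,t_m),\qquad t^2=(t_0,t_0,t_3,\dots,t_m),$$

indexed modulo $m$. On $S=\{1,2\}\times\mathbb Z_m$, define $p^0_j(\ell,r)=t^\ell_{r+j}/2m$. Let $x_z$ give mass $z/2m$ to each $(1,r)$ and $(2-z)/2m$ to each $(2,r)$. Then $\bar p^0=x_1$, and

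$$\frac{d}{dz}F(p^0,x_z)\Big|_{z=1}=\frac{2\chi(t_0)-\chi(t_1)-\chi(t_2)}{2m}\ne0.$$

Take $x^0=x_z$ for a suitable $z$ near $1$.

*Step 2: Payoffs.* The function $p\mapsto F(p,\bar p)$ is convex and lower semicontinuous. By Step 1, it has an affine minorant $\Lambda$ with $\Lambda(p^0)>F(p^0,x^0)$. Define

$$2\epsilon=-\min_{p,x}\{F(p,x)-\Lambda(p)\}>0,\qquad\Gamma(p,x)=F(p,x)-\Lambda(p)+2\epsilon.$$

Then $\min\Gamma=0$, while $\Gamma(p,\bar p)\ge2\epsilon$ for all $p$.

Write the affine function $2\epsilon-\Lambda(p)$ as $\frac1m\sum_jp_j\cdot u_j$, with $u_j\in\mathbb R^S$. Then $\min_p\Gamma(p,x)=\frac1m\sum_j\rho(u_j,x)$, and this vanishes at some $x^*$. Adding constants with sum zero to the $u_j$ does not change $\Gamma$. We may thus assume that

$$\rho(u_j,x^*)=0\ \text{ for all }j,\qquad\max_ju_j(s)\ge2\epsilon\ \text{ for all }s.\tag{B.4}$$

The second property follows by taking $p_1=\dots=p_m=\delta_s$.

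The function $v\mapsto\min\{\Gamma(p,x):\bar p-x=v\}$ is convex, lower semicontinuous, and at least $2\epsilon$ at $v=0$. It therefore has an affine minorant that is at least $\epsilon$ at $0$. That is, for some $\theta\in\mathbb R^S$,

$$\Gamma(p,x)+\theta\cdot(\bar p-x)\ge\epsilon\qquad\text{for all }p,x.\tag{B.5}$$

*Step 3: A potential.* Let $y(x)=y_0\exp(-2\theta\cdot x/\epsilon)$, with $y_0>0$ so small that $y\le1$ on $\Delta$. Put

$$\psi=-\frac{\epsilon y}2,\qquad\zeta=\min_\Delta\frac{\epsilon y}2\in(0,\epsilon/2],\qquad g_x(s)=\psi(x)+\nabla\psi(x)\cdot(\delta_s-x).$$

Note that $\nabla\psi=y\theta$. Averaging (B.5) and $\Gamma\ge0$ with weights $y(x)$ and $1-y(x)$ gives

$$\frac1m\sum_j\rho(u_j+g_x,x)=\psi(x)+\min_p\{\Gamma(p,x)+y(x)\,\theta\cdot(\bar p-x)\}\ge\frac{\epsilon y(x)}2\ge\zeta.\tag{B.6}$$

*Step 4: The game.* Player 2 chooses $s\in S$. She receives $1$ from a fixed action $s^0$ and $0$ otherwise. Player 1 can take one of $m$ *bets*, where bet $j$ pays $u_j(s)$ and reveals $s$. She can also stay Out, which pays $\zeta/4$ and reveals nothing. By (B.4), $(\mathrm{Out},s^0)$ is a strict element of $\mathrm{SCEM}_\infty$, supported by $x^*$.

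Consider any population with tastes bounded by $\min\{\zeta/8,1/4\}$. Player 2 plays $s^0$ in every long-run outcome. Fix a type of player 1, and subtract a constant so that her payoff from Out is zero. Her bets then pay $\tilde u_j\ge u_j-\zeta/2$, and $W_\beta\ge0$.

*Step 5: At each fixed posterior, Out is not optimal for $\beta$ near $1$.*

Let $\mu_{t,x}$ be her posterior after $t$ bets with empirical distribution $x$. It is bounded by a fixed multiple of the corresponding Dirichlet posterior. Its distance from $\delta_x$ therefore tends to zero as $t\to\infty$, uniformly in $x$.

With $x^s=(tx+\delta_s)/(t+1)$, Taylor's formula gives, uniformly in $x$ and $s$,

$$(t+1)\psi(x^s)-t\psi(x)=g_x(s)+O(1/t).$$

By (B.6) and the uniform continuity of $R$ on compact sets, there is $t^*$ such that, for all $t\ge t^*$ and all empirical distributions $x$,

$$\max_jR\big(\tilde u_j+(t+1)\psi(x^{(\cdot)}),\,\mu_{t,x}\big)\ge t\psi(x)+\frac\zeta4.$$

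Let $W^T_\beta$ be the $T$-th iterate of $\max_a\mathcal T_a$ starting from $0$. It is defined and continuous in $\beta$ on all of $[0,1]$. Since $\psi\le0$, induction on $T$ gives

$$W_1^T(\mu_{t,x})\ge t\psi(x)+\frac{T\zeta}4\qquad(t\ge t^*).$$

Taking at most $t^*$ preliminary bets has bounded cost. Hence, for every $(t,x)$, we have $W^T_1(\mu_{t,x})>0$ for some $T$.

Since $W_\beta\ge0$, monotonicity gives $W_\beta\ge W_\beta^T$. Thus $W_\beta(\mu_{t,x})>0$ for all $\beta$ near $1$. Out is then not optimal, since its value is $\beta W_\beta(\mu_{t,x})$.

*Step 6: Conclusion.* Suppose that Out has positive probability in a $1$-outcome, and apply Lemma A.2. Only finitely many posteriors follow a bounded number of bets. By Step 5, some bet must therefore occur unboundedly often in the histories $h^k$.

By Lemma A.2(c), the limit belief is concentrated on the conjecture $\delta_{s^0}$. By Lemma A.2(b), Out is a best reply to it. But (B.4) gives $\max_j\tilde u_j(s^0)\ge2\epsilon-\zeta/2>0$, a contradiction. Hence Out has probability zero in every element of $\mathrm{LO}(1)$. ∎

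**Proof of Proposition 2.11.** The proofs of Lemmas 2.5 and A.2 apply unchanged, with $w(a,q)=q\cdot u_a$. Consider the policy that tries every action $N$ times and then commits to the highest sample mean. Payoffs are observable, so its expected loss after committing tends to zero as $N\to\infty$, uniformly in $q$.

With the objects of Lemma A.2, we therefore have

$$\int q\cdot u_a\,d\mu=\lim_k(1-\beta_k)W_{\beta_k}(\mu^k)\ge\int\max_bq\cdot u_b\,d\mu.$$

So $a$ is a best reply to every $q\in\operatorname{supp}\mu$, and in particular to $\nu$. Now let the tastes tend to zero. ∎

**Proof of the claim in Example 2.13.** Fix a type, and subtract a constant so that $u_b=(0,1,3)$. Then $u_a(D)<0$ and $u_a(H)<3$. Here $R(g,\mu)=-\log(\bar\mu\cdot e^{-g})$, which is concave in $g$.

For a posterior $\mu$, let $\deg\mu$ be $d_L+d_H+2$ plus the number of observed cells other than $\{D\}$. Near zero, the density of $r=1-q(D)$ is comparable to $r^{\deg\mu-1}$. Hence, for fixed $\mu$ and $\sigma\in(0,1]$,

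$$-\log\int(1-\sigma r)^T\,d\mu=(\deg\mu)\log T+O(1).\tag{B.7}$$

Write $\omega_T=(1-\beta)\beta^{T-1}$ for $T\ge1$. Keeping only the term $D$ in $R$ gives $W_\beta(\mu)\le-\log\bar\mu(D)+\beta W_\beta(\mu_{\{D\}})$. Iterating, we obtain

$$W_\beta(\mu)\le-\sum_T\omega_T\log\int(1-r)^T\,d\mu.$$

For a lower bound, put $Z_T(\mu)=-\log\int(q\cdot e^{-u_b})^T\,d\mu$ and $F=\sum_T\omega_TZ_T$. We have $Z_T(\mu)=R(u_b+Z_{T-1}(\mu_{E_b(\cdot)}),\mu)$. Concavity of $R$ gives $\mathcal T_bF\ge F$, and so $W_\beta\ge F$.

Since $q\cdot e^{-u_b}\le1-r/2$, the two bounds and (B.7) yield, as $\beta\to1$,

$$W_\beta(\mu)=(\deg\mu)\sum_T\omega_T\log T+O(1).$$

The continuation value after any cell other than $\{D\}$ thus exceeds the value after $\{D\}$ by an amount that diverges. It follows that

$$\mathcal T_bW_\beta(\mu)-\mathcal T_aW_\beta(\mu)\longrightarrow u_b(D)-u_a(D)>0.$$

So, when $n=0$, the number of initial rounds in which every optimal policy plays $b$ diverges as $\beta\to1$. If $a$ had positive probability in a $1$-outcome, Lemma A.2(b) and (c) would make it a best reply to $H$. This is false, because $u_a(H)<3$. ∎
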